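# Unsplittable Flow on a Path with Time Windows: A PTAS up to Window Ratio Two and Conditional Hardness Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Unsplittable Flow on a Path with Time Windows* (twUFP), each job has a weight, a demand, a processing time and a time window on an explicitly given capacitated path. We wish to schedule a maximum weight set of jobs without exceeding the capacities. Grandoni, Ingala and Uniyal [WAOA'15] gave a quasi-polynomial-time approximation scheme (QPTAS) for the case that demands are quasi-polynomially bounded and each window is at most a constant $C$ times longer than the processing time. Assuming the Exponential Time Hypothesis (ETH), we determine the values of $C$ for which a polynomial-time scheme (PTAS) exists.

- For $C\le 2$ we give a deterministic PTAS, with arbitrary weights, demands and capacities. The case $C=1$ is Unsplittable Flow on a Path, so this generalizes the PTAS of Grandoni, Mömke and Wiese [STOC'22]. Our proof is self-contained. It also yields a polynomial-time $\lceil C-1\rceil+\varepsilon$ approximation for every constant $C>2$.
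- For every $C>2$ we show that there is no PTAS unless NP has subexponential-time algorithms. Under ETH this holds even for unit weights and quasi-polynomially bounded demands. On such instances, therefore, the known QPTAS cannot be improved to a PTAS.

## 1 Introduction

An instance of *Unsplittable Flow on a Path* (UFP) consists of a path with edge set $E$, $|E|=m$, capacities $u_e\in\mathbb N^+$, and a set $T$ of $n$ tasks. Task $i$ has a subpath $P_i$, a weight $w_i\in\mathbb N^+$ and a demand $d_i\in\mathbb N^+$. For $S\subseteq T$, let $S_e$ be the tasks of $S$ that contain $e$, and call their total demand $d(S_e)$ the *load* of $S$ on $e$. We look for a maximum weight set whose load on each edge $e$ is at most $u_e$. A long line of work, including QPTASs [3, 5] and constant approximations [6, 1], led to the PTAS of Grandoni, Mömke and Wiese [11].

In bagUFP [8] the tasks are partitioned into *bags* $\mathcal B_j$, one for each *job* $j$, and a solution may use only one task of each bag. In the special case twUFP [10], job $j$ has a weight $w_j$, a demand $d_j$, a processing time $\tau_j$ and a subpath $W_j$, its *window*. Its bag contains a task of weight $w_j$ and demand $d_j$ for each subpath of $W_j$ with $\tau_j$ edges. We say that the instance has *window ratio* $C$ if $|W_j|\le C\tau_j$ for all $j$. A constant window ratio is the *Bounded Time-Window Assumption* (BTWA) of [10]. As in that paper, the path is given explicitly and $n$ counts tasks.

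For bagUFP, Chakaravarthy et al. [8] obtained an $O(\log n)$ approximation. Grandoni, Ingala and Uniyal [10] improved this to $O(\log n/\log\log n)$, and to $O(1)$ for uniform weights. The problem is APX-hard [16]. Armbruster et al. [2] proved that twUFP is APX-hard as well, using windows that span the entire path. They also gave a quasi-polynomial-time $2+\varepsilon$ approximation with resource augmentation.

Bounded windows behave differently. Under BTWA and with quasi-polynomially bounded demands, twUFP has a QPTAS [10]. For UFP, the QPTAS of [3] was first freed from the assumption on demands [5], and eventually replaced by a PTAS [11]. It is natural to ask whether the same can be done under BTWA.

### 1.1 Our Contribution.

The answer depends on the window ratio, and it changes at exactly 2. Call a bagUFP instance *anchored* if, in each bag, all tasks have the same weight and demand and their subpaths share a node. A twUFP instance with window ratio 2 is anchored, since every task of job $j$ contains the node at distance $\tau_j$ from the left end of $W_j$. Our main algorithmic result is the following (see Section 2).

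**Theorem 1.** *There is a deterministic PTAS for anchored bagUFP, and hence for twUFP with window ratio $C\le2$.*

The theorem needs no resource augmentation and no bound on the input numbers. The exponent of the running time is $(1/\varepsilon)^{O(1/\varepsilon^2)}$.

**Corollary 1.** *For all constants $C\ge 2$ and $\varepsilon>0$, there is a polynomial-time $\lceil C-1\rceil+\varepsilon$ approximation for twUFP with window ratio $C$.*

We are not aware of an earlier polynomial-time constant approximation under BTWA for general weights and capacities. Theorem 1 does not extend to any larger window ratio (see Section 3).

**Theorem 2.** *Let $C>2$. There is no PTAS for unit-weight twUFP with window ratio $C$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

**Theorem 3.** *Assume ETH. There is a constant $\gamma>0$ with the following property. For every $C>2$, integer $t\ge2$ and $\delta>0$, unit-weight twUFP with window ratio $C$ and demands at most $2^{O((\log n)^t)}$ has no $1+\gamma/t$ approximation with running time $2^{O((\log n)^{t-\delta})}$.*

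The instances of Theorem 3 satisfy both assumptions of the QPTAS in [10]. Under ETH, they thus admit a QPTAS but no PTAS. For $C>2$ we leave open whether there is a PTAS for polynomially bounded demands, and whether there is a QPTAS for arbitrary demands.

Let us outline the PTAS. Following Grandoni, Mömke, Wiese and Zhou [12], we first give up a little weight to create *slack* on the edges. Only constantly many tasks per edge are large compared with the slack, and a dynamic program can remember them. It cannot remember the small tasks. With bags this causes two difficulties: the program must control the load of the small tasks, and it must know which small jobs it has already scheduled.

We handle both with the dual of an LP that packs the small jobs into a fraction of the slack. The jobs with a positive dual variable can all be scheduled inside the slack. For the other jobs, we use the dual edge prices as a *metric* on the path. In this metric, all but a negligible set of tasks have length within a constant factor of their density $w_j/d_j$. We then apply the randomized dissection of Grandoni and Rothvoß [13], which [10] applied to the ordinary length. The density of a job determines the depth at which the job is handled, and the common node of its tasks determines the subproblem. As a result, one threshold describes the small jobs that are still available, and one number describes the load of those already scheduled. A PTAS for UFP with densities in a constant range was given in [5]; here the densities are arbitrary.

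The lower bound uses the fact that, for $C>2$, a window can hold two disjoint placements with some room between them. This lets us connect $\Theta(\log n)$ regions of geometrically increasing widths to a single region. Iterating $t$ times gives a tree with $\Theta((\log n)^t)$ leaves, and we route the edges of an arbitrary bounded-degree graph through that tree.

## 2 A PTAS for the Anchored Case

An *interval* is a nonempty set of consecutive edges. Task $i$ is *inside* an interval $I$ if $P_i\subseteq I$, and *meets* $I$ if $P_i\cap I\neq\emptyset$. The *density* of a job $j$, and of its tasks, is $\rho_j=w_j/d_j$.

Replace each node by an edge of capacity $d(T)$, used by all tasks that contained the node. This does not change the feasible solutions. Now all tasks of job $j$ share an edge $a_j$, its *anchor*. In particular, a job cannot have tasks inside two disjoint intervals. Since loads are integers, a load of at most $u_e+1/2$ on $e$ is feasible.

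We assume that $1/\varepsilon$ is an integer larger than 28, and use the constants
$$K=1+\tfrac4\varepsilon,\quad c=\tfrac K\varepsilon,\quad g=4c,\quad b=g^{1/\varepsilon},\quad \Lambda=4Kb,\quad \theta=\tfrac\varepsilon\Lambda,\quad \Gamma=\theta^{-1/\varepsilon},\quad p=7\Lambda\Gamma .$$
The algorithm tries every $r\in\{0,\dots,1/\varepsilon-1\}$ and sets
$$h_\ell=\frac{b^\ell}{2g^{r+1}}\qquad(\ell=0,1,\dots).$$
Let $OPT$ be an optimal solution, of weight $opt>0$.

### Creating slack.

The first two lemmas are a variant of the slack lemma of [12]. The covering argument in the first proof is that of Bar-Noy et al. [4]. For each edge $e$, let $s_e$ be the least $s\ge1/2$ such that
$$\sum_{i\in OPT_e}\min\{d_i,s\}\le Ks. \tag{1}$$
The function $\sum_{i\in OPT_e}\min\{d_i/s,1\}$ is continuous and non-increasing in $s$. So (1) holds for all $s\ge s_e$, and it is tight at $s_e$ if $s_e>1/2$.

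**Lemma 1.** *There is $S\subseteq OPT$ with $w(S)\ge(1-\varepsilon)opt$ and $d(S_e)+s_e\le u_e+1/2$ for all $e$.*

*Proof.* Let $\delta_e=s_e$ if $s_e>1/2$, and $\delta_e=0$ otherwise. It suffices to find $X\subseteq OPT$ with $w(X)\le\varepsilon\,opt$ and $d(X_e)\ge\delta_e$ for all $e$.

Start with $A=\emptyset$. While $\Delta:=\max_e(\delta_e-d(A_e))$ is positive, pick a maximizer $e$. Set $v_i=\min\{d_i,\Delta\}$ for $i\in OPT_e\setminus A$, and $v_i=0$ otherwise. Since $\min\{d_i,\Delta\}\ge(\Delta/\delta_e)\min\{d_i,\delta_e\}$ and $d(A_e)<\delta_e$, the tightness of (1) gives $v(OPT)\ge(K-1)\Delta$. Charge $\alpha v_i$ to each task $i$, where $\alpha$ is as large as possible subject to no total charge exceeding the weight of its task. Add to $A$ a task with $v_i>0$ that is now fully charged.

At the end, scan $A$ in reverse order of insertion and remove each task that is not needed to cover the values $\delta_e$. Let $X$ be the result.

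Fix an iteration, with its $A,e,\Delta,v$. Each $i\in X$ with $v_i>0$ was scanned before all tasks of $A$. So it contains an edge $f_i$ with
$$d((X\setminus A)_{f_i})-d_i<\delta_{f_i}-d(A_{f_i})\le\Delta .$$
Among these tasks, consider those with $f_i$ at or to the left of $e$, and take the one whose $f_i$ is closest to $e$. The others all contain this edge, so together with $i$ they contribute at most $2\Delta$ to $v(X)$. The right side is symmetric. Hence $v(X)\le4\Delta\le\varepsilon\, v(OPT)$. The tasks of $X$ are fully charged, so summing over the iterations with multipliers $\alpha$ gives $w(X)\le\varepsilon\,opt$. □

The *level* $\lambda(e)$ of an edge is the largest $\ell$ with $gh_\ell\le s_e$. It exists because $gh_0\le1/2$. The level $\lambda(i)$ of a task is the minimum level of its edges.

**Lemma 2.** *For some $r$ there is $S'\subseteq S$ with $w(S')\ge(1-2\varepsilon)opt$ such that the following holds for every $\ell\ge0$ and every interval $I$. Among the tasks of $S'$ that have level at most $\ell$ and contain an end edge of $I$:*

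*(a) those of demand at most $h_{\ell+1}$ have total demand at most $4Kh_{\ell+1}=\Lambda h_\ell$;*

*(b) at most $\Lambda$ have demand larger than $h_\ell$.*

*Proof.* Let $\mu_i=\min_{e\in P_i}s_e$, so that $\mu_i<gh_{\lambda(i)+1}$. Delete $i$ from $S$ if $\mu_i\ge h_{\lambda(i)+1}$. In that case $\lfloor\log_g 2\mu_i\rfloor\equiv-r-1 \pmod{1/\varepsilon}$. So each task is deleted for at most one $r$, and for some $r$ we lose at most $\varepsilon\,opt$.

Every remaining task of level at most $\ell$ contains an edge $f$ with $s_f<h_{\ell+1}$. If the task contains an edge $e$, then it contains the nearest such $f$ on the left or on the right of $e$, possibly $f=e$. Applying (1) to these two edges gives
$$\sum_{i\in S'_e,\ \lambda(i)\le\ell}\min\{d_i,h_{\ell+1}\}\le2Kh_{\ell+1}.$$
Both claims follow by summing over the two end edges of $I$. □

In the analysis we fix this $r$. An *$\ell$-mountain* is a maximal interval $M$ of edges of level at least $\ell$; we denote it by $(M,\ell)$. Its *atoms* are its edges of level $\ell$ and the $(\ell+1)$-mountains contained in it. The atoms partition $M$. A task of level larger than $\ell$ that meets $M$ is inside an atom. A task of level at most $\ell$ that meets an atom contains an end edge of that atom.

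Let $\lambda_j$ be the maximum level of a task in $\mathcal B_j$. The *home* of job $j$ is the $\lambda_j$-mountain containing $a_j$. The job is *small* if $d_j\le h_{\lambda_j}$, and *large* otherwise. Levels, mountains and homes depend on $OPT$ and are unknown to the algorithm.

### Pricing the edges.

For an arbitrary interval $M$ and $\ell\ge 0$, let $J(M,\ell)$ be the set of jobs that have demand at most $h_\ell$ and some task inside $M$. Consider the following LP, with a variable $x_i\geq 0$ for each task inside $M$ of such a job:
$$\max\ \sum_i w_ix_i\quad\text{s.t.}\quad \sum_{i:\,e\in P_i}d_ix_i\le ch_\ell\ \ \forall e\in M,\qquad x(\mathcal B_j)\le1\ \ \forall j\in J(M,\ell).$$
Its dual is
$$\min\ ch_\ell\,y(M)+\sum_jz_j\quad\text{s.t.}\quad z_j+d_j\,y(P_i)\ge w_j\ \ \forall j\in J(M,\ell),\ i\in\mathcal B_j\text{ inside }M,\qquad y,z\ge0 .$$
The algorithm fixes optimal solutions $x$ and $(y,z)$ for each pair $(M,\ell)$. We write $y^{M,\ell}$ when the pair is not clear from the context.

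The jobs with $z_j>0$ are *free*, and form the set $F(M,\ell)$. The other jobs of $J(M,\ell)$ are *priced*, and form the set $N(M,\ell)$. Dual feasibility gives
$$\rho_j\le y(P_i)\qquad\text{for all } j\in N(M,\ell)\text{ and all }i\in\mathcal B_j\text{ inside }M. \tag{2}$$

**Lemma 3.** *In polynomial time one can choose a task inside $M$ for every job of $F(M,\ell)$, with total load at most $2ch_\ell$ on each edge.*

*Proof.* A free job $j$ has $x(\mathcal B_j)=1$ by complementary slackness. Call a task of $j$ inside $M$ *left-light* if the tasks of $j$ containing its leftmost edge have $x$-value less than $1/2$ in total. All tasks of $j$ contain $a_j$. Hence all left-light tasks contain the leftmost edge of the one among them that starts last, and their total value is less than $1/2$. The same holds on the right.

So some task of $j$ inside $M$ is light on neither side, and we choose it. Each of its edges lies between $a_j$ and one of its end edges, and is therefore covered by $x$-value at least $1/2$ from $\mathcal B_j$. The chosen tasks thus have at most twice the load of $x$. □

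A job may appear in the LPs of many nested mountains. Nevertheless, the total price of all mountains is small.

**Lemma 4.** *Let $\Phi=\sum_{(M,\ell)}h_\ell\,y^{M,\ell}(M)$, where the sum is over all mountains. Then $\Phi\le4\,opt/c$.*

*Proof.* We process the mountains by increasing level and build a set $U$ of tasks of distinct jobs. Mountain $(M,\ell)$ will add tasks inside $M$ with load at most $3ch_\ell$ and weight at least $ch_\ell\, y(M)/4$. The final load on $e$ is then at most $4ch_{\lambda(e)}\le s_e\le u_e+1/2$. So $U$ is feasible, and the lemma follows.

Consider $(M,\ell)$ and put $h=h_\ell$. For $j\in J(M,\ell)$, let $\pi_j$ be the minimum of $y(P_i)$ over its tasks inside $M$. If $x_i>0$ for some $i\in\mathcal B_j$, complementary slackness gives $y(P_i)=\pi_j$ and $w_j\ge d_j\pi_j$. It also gives
$$\sum_jx(\mathcal B_j)\,d_j\pi_j=ch\,y(M).$$

Some jobs of $J(M,\ell)$ already have a task in $U$. These tasks meet $M$, and so come from lower levels. Their load is at most $4ch/b$ on each edge. Those inside $M$ contribute at most $(4ch/b)\,y(M)$ to $\sum d_j\pi_j$. The others contain an end edge of $M$ and have $\pi_j\le y(M)$, so they contribute at most $(8ch/b)\,y(M)$. Since $b\ge24$, the jobs not yet used satisfy $\sum_j x(\mathcal B_j)w_j\ge ch\,y(M)/2$.

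We round this fractional solution by sampling and alteration, as in [7]. Independently for each unused job, pick at most one task, choosing $i$ with probability $x_i$. Keep a picked task if the other picked tasks have load at most $2ch$ on its leftmost edge. By Markov's inequality, a picked task is kept with probability at least $1/2$. On any edge, the kept tasks all contain the leftmost edge of the one that starts last, so their load is at most $2ch+h\le3ch$. Some outcome has weight at least $ch\,y(M)/4$, and we add it to $U$. □

For the rest of the analysis we increase all prices $y_e$ by a tiny positive amount, leaving the sets $F$ and $N$ unchanged. Then prices are positive, (2) is strict, and $\Phi\le5\,opt/c$.

We split $S'$ into four classes.

1. The tasks of large jobs. We call this set $S_L$.
2. The tasks of small jobs that are free at their home. These jobs will be scheduled by Lemma 3.
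3. The tasks of small jobs that are priced at their home $(M,\ell)$, where the task is inside $M$. We call this set $Z(M,\ell)$. Its tasks have level exactly $\ell$.
4. The tasks of small jobs that are priced at their home $(M,\ell)$, where the task is not inside $M$.

A task of class 4 has level at most $\ell-1$, contains an end edge of $M$, and has density at most $y(M)$ by (2). By Lemma 2(a), the tasks of this class with home $(M,\ell)$ weigh at most $4Kh_\ell\, y(M)$. So the whole class weighs at most
$$4K\Phi\le20\varepsilon\,opt, \tag{3}$$
and we discard it.

### Dissecting a mountain.

Fix a mountain $(M,\ell)$, and write $h=h_\ell$, $y=y^{M,\ell}$ and $Z=Z(M,\ell)$. A *dissection* consists of

- a sequence $D_0>D_1>\cdots$ tending to 0, with $D_0>y(M)$, and
- sets of *marked* atoms $\emptyset=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ that eventually include every atom.

A *$q$-cell* is a maximal subinterval of $M$ formed by atoms outside $\mathcal A_q$. The *group* of $i\in Z$ is the index $q(i)$ with $D_{q(i)+1}\le\rho_i<D_{q(i)}$. It exists by (2). Task $i$ *shadows* an atom $A$ if it does not meet $A$, but meets a $(q(i)+1)$-cell containing $A$. Shadowing will be the error made when we record loads only cell by cell.

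**Lemma 5.** *There are a dissection and a set $Z'\subseteq Z$ with $w(Z')\ge(1-5\varepsilon)w(Z)-h\,y(M)$ such that:*

*(1) every $q$-cell $I$ has $y(I)\le D_q$, and is the union of at most $p$ atoms of $\mathcal A_{q+1}$ and $(q+1)$-cells;*

*(2) every $i\in Z'$ is inside a $q(i)$-cell, but not inside a $(q(i)+1)$-cell;*

*(3) the tasks of $Z'$ that shadow any given atom have total demand at most $2h$.*

*Proof.* Let $P_i^+$ be the union of the atoms met by $i$. By Lemma 2(a), each atom is met by demand at most $\Lambda h$ from $Z$. So every interval $I$ formed by atoms satisfies
$$\sum_{i\in Z\text{ inside }I}w_i\ \le\sum_{i\in Z\text{ inside }I}d_i\,y(P_i^+)\ \le\ \Lambda h\,y(I). \tag{4}$$
Delete the tasks with $y(P_i^+)>\Lambda\rho_i$. By the second inequality in (4), they weigh at most $h\,y(M)$.

Choose $\kappa\in\{1,\dots,1/\varepsilon\}$ uniformly at random, and let $D_q=y(M)\,\theta^{-\kappa}\Gamma^{-q}$. Delete $i$ unless
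$$D_{q(i)+1}/\theta\le\rho_i<\theta D_{q(i)} .$$
Each task is deleted for at most two values of $\kappa$.

Next lay out the atoms on the real line as consecutive half-open segments, atom $A$ having length $y(A)$. Choose $\xi\in[0,D_0)$ uniformly at random. For $q\ge1$, let $\mathcal A_q$ consist of the atoms that contain a point of $\xi+D_q\mathbb Z$. These sets are nested because $\Gamma$ is an integer. Each $q$-cell $I$ has $y(I)\le D_q$ and contains at most $\Gamma$ atoms of $\mathcal A_{q+1}$.

Delete $i$ if it meets an atom of $\mathcal A_{q(i)}$. For a remaining task this has probability at most $y(P_i^+)/D_{q(i)}\le\Lambda\theta=\varepsilon$. Fix $\kappa$ and $\xi$ so that the two random steps together lose at most $3\varepsilon\, w(Z)$. The remaining tasks satisfy property (2), since $y(P_i)>\rho_i>D_{q(i)+1}$.

It remains to obtain property (3). View the cells as a tree, where the parent of a $(q+1)$-cell is the $q$-cell containing it. Cells with different indices are different nodes, even if they coincide as intervals. For a $(q+1)$-cell $I$, let $X(I)$ be the total demand of the remaining tasks $i$ of group $q$ that meet $I$ and have $I\not\subseteq P_i^+$. At the root let $X=0$. Each task is counted for at most two cells, so
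$$\sum_IX(I)\,y(I)\le\sum_i2d_iD_{q(i)+1}\le2\theta\,w(Z).$$

Let $X^*(I)$ be the sum of $X$ over $I$ and its ancestors. Call $I$ *crowded* if $X^*(I)>h$ while its parent has $X^*\le h$. Crowded cells are pairwise disjoint. Therefore
$$h\sum_{I\text{ crowded}}y(I)\le\sum_{I\text{ crowded}}X^*(I)\,y(I)\le\sum_{I}X(I)\,y(I)\le2\theta\,w(Z).$$
Delete all tasks inside crowded cells. By (4) this costs at most $2\Lambda\theta\, w(Z)=2\varepsilon\,w(Z)$. The surviving tasks form $Z'$, which has the claimed weight.

Finally we refine each crowded $(q+1)$-cell $I$. No task of $Z'$ of group larger than $q$ meets $I$, since it would be inside $I$. The tasks of group $q$ that meet $I$ are not inside it, so their total demand is at most $\Lambda h$ by Lemma 2(a). For each of them, at most one of the first and last atoms of $P_i^+$ lies in $I$. If one does, assign $d_i$ to it.

Scan the atoms of $I$ from left to right, adding up the assigned demand. Whenever the sum exceeds $h$, add the current atom to $\mathcal A_{q+1},\mathcal A_{q+2},\dots$ and reset the sum to zero. This marks at most $\Lambda$ atoms. Each resulting $(q+1)$-cell within $I$ has assigned demand at most $h$.

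A $q$-cell now contains at most $\Gamma+\Lambda(\Gamma+1)\le 3\Lambda\Gamma$ atoms of $\mathcal A_{q+1}$, which gives property (1). Property (2) is preserved, because cells only shrink and no $i\in Z'$ meets an atom newly added to $\mathcal A_{q(i)}$.

For property (3), note that shrinking cells creates no new shadowing. If an atom lies in no crowded cell, all original cells containing it have $X^*\le h$. So it is shadowed by demand at most $h$. Suppose instead that it lies in a crowded $(q+1)$-cell $I$.

- The groups below $q$ contribute at most $h$, by the bound on $X^*$ at the parent of $I$.
- Group $q$ contributes at most $h$, because the demand of a shadowing task is assigned to the refined cell containing the atom.
- The groups above $q$ contribute nothing. □

### The dynamic program.

The algorithm does not know the mountains or their dissections, and optimizes over all candidates. A *state* is a tuple $(M,\ell,I,\varphi,L,R)$, where

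- $I\subseteq M$ are intervals, and $\ell\ge0$ satisfies $gh_\ell\le\max_eu_e+1/2$;
- the *threshold* $\varphi$ is the density of some job, or $\infty$;
- $L$ is a set of at most $\Lambda$ tasks;
- the *reservation* $R$ is a multiple of $h_\ell/n$ in $[0,(g+n)h_\ell]$.

Intuitively, $L$ holds the earlier tasks that we remember, and $R$ bounds the load of the other earlier tasks on $I$. The priced jobs of density at least $\varphi$ have already been considered.

A *move* at this state consists of the following choices.

(i) A partition of $I$ into at most $p$ intervals, called *parts*. Each part is labeled *final*, *open* or *high*. A final part is a single edge, and an open part differs from $I$.

(ii) A threshold $\varphi'\le\varphi$.

(iii) A set $L^+$ of at most $p\Lambda$ tasks inside $I$, each of demand larger than $h_\ell$. They belong to distinct jobs that have no task in $L$.

(iv) A set $Q$ of tasks inside $I$. They belong to distinct jobs $j\in N(M,\ell)$ that satisfy $\varphi'\le\rho_j<\varphi$ and have no task inside a high part.

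Let $\hat d_i$ be $d_i$ rounded up to a multiple of $h_\ell/n$. For a part $A$, let $L_A$ be the tasks of $L\cup L^+$ that meet $A$, and let
$$R_A=R+\sum_{i\in Q\text{ meets }A}\hat d_i .$$
The three kinds of parts are treated as follows.

- A final part $A=\{e\}$ must satisfy $R_A+d(L_A)\le u_e+1/2$.
- An open part $A$ has the successor $(M,\ell,A,\varphi',L_A,R_A)$.
- For a high part $A$, let $L'_A$ be the tasks of $L_A$ of demand larger than $h_{\ell+1}$. The successor is $(A,\ell+1,A,\infty,L_A',R')$, where $R'$ is
$$R_A+d(L_A\setminus L'_A)+2ch_{\ell+1}$$
rounded up to a multiple of $h_{\ell+1}/n$. We require:
  - (H1) no job of $N(M,\ell)$ of density at least $\varphi$ has a task inside $A$;
  - (H2) no job with a task in $L_A\setminus L'_A$ has a task inside $A$.

The move is *legal* if these requirements hold and all successors are states. Its *profit* is
$$w(L^+)+w(Q)+\sum_{A\text{ high}}\Big(w(F(A,\ell+1))-w(\{j\in F(M,\ell): j\text{ has a task inside }A\})\Big).$$
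A *run* is a tree that starts at $(E,0,E,\infty,\emptyset,0)$ and makes one legal move at every state it reaches. Its profit is the sum of the profits of its moves. Note that $F(E,0)=\emptyset$, since $h_0<1$.

A run of maximum profit can be computed in polynomial time. There are polynomially many states, and every successor has a larger $\ell$ or a shorter $I$. The choices (i)–(iii) can be enumerated. Given them, the requirements and the successors depend on $Q$ only through the vector $(R_A)_A$, which has at most $(n^2+1)^p$ values. For each value, a maximum weight $Q$ is found by the usual knapsack recursion over the jobs. The overall exponent is $O(p\Lambda)=(1/\varepsilon)^{O(1/\varepsilon^2)}$.

**Lemma 6.** *Every run yields a feasible solution whose weight equals its profit.*

*Proof.* A *phase* $(M,\ell)$ starts at the root or at the successor of a high part. It comprises all states reached from there through open parts only. The high parts of a phase are pairwise disjoint.

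We output all sets $L^+$ and $Q$. In addition, for each phase $(M,\ell)$, we take the jobs of $F(M,\ell)$ that have no task inside a high part of the phase, and output their tasks from Lemma 3. We regard these tasks as selected at the first state of the phase. A job has tasks inside at most one high part of a phase. So the output weight, counted with multiplicity, equals the profit.

We show that no job $j$ is selected twice. It can be selected only at states whose interval $I$ contains $a_j$, and these states form a chain. Consider its first selection, in phase $(M,\ell)$.

Suppose that $j$ is selected as a free job or in $Q$. Then $d_j\le h_\ell$, so $j$ never enters $L^+$ from then on. It is not selected again in this phase, because $F(M,\ell)$ and $N(M,\ell)$ are disjoint and, after a selection in $Q$, all thresholds on the chain in this phase are at most $\rho_j$. It has no task inside a high part of this phase, by the output rule if it is free, and by (iv) and (H1) otherwise. So later phases cannot select it.

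Suppose instead that $j$ is selected in $L^+$. Its task contains $a_j$, so it stays in $L$ along the chain until it is dropped at a high part. While it is in $L$, its demand exceeds the current $h_\ell$, and $j$ cannot be selected in any of the three ways. Once it is dropped, (H2) excludes any further selection.

Now fix an edge $e$. The states with $e\in I$ form a chain that ends with the final part $\{e\}$, and only these states select tasks containing $e$. At any state of the chain, consider the tasks through $e$ that were selected by earlier moves, or as free jobs of the current or an earlier phase. By induction and Lemma 3, those not in $L$ have total demand at most $R$. The requirement at the final part then bounds the load on $e$ by $u_e+1/2$. □

For each mountain, fix the dissection and the set $Z'(M,\ell)$ given by Lemma 5.

**Lemma 7.** *There is a run whose output contains $S_L$, all sets $Z'(M,\ell)$, and a task of every small job that is free at its home.*

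*Proof.* The phases of the run will be the mountains. At a state $(M,\ell,I,\varphi,L,R)$ we maintain two invariants:

- $I$ is a $q$-cell of $(M,\ell)$ for some $q$ with $\varphi\ge D_q$;
- $L$ consists of the tasks of $S_L$ of demand larger than $h_\ell$ that meet $I$ but are not inside it.

Take the largest $q$ for which $I$ is a $q$-cell, and make the following move. The parts are the atoms of $\mathcal A_{q+1}$ and the $(q+1)$-cells contained in $I$. Edges of level $\ell$ among these atoms are final, $(\ell+1)$-mountains are high, and cells are open. Let $\varphi'$ be the least threshold that is at least $D_{q+1}$. Let $Q$ be the tasks of $Z'(M,\ell)$ of group $q$ inside $I$. Let $L^+$ be the tasks of $S_L$ that are inside $I$, but not inside an open or high part.

Conditions (i) and (ii) hold by Lemma 5(1) and the choice of $q$. Condition (iv) holds because the jobs in $Q$ have group $q$ and home $(M,\ell)$. Each task of $L^+$ has level $\ell$ and belongs to a large job, so its demand exceeds $h_\ell$. It also contains an end edge of some part. So Lemma 2(b) gives $|L^+|\le p\Lambda$, and (iii) holds since $S_L$ has at most one task per job.

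For an open or high part $A$, the set $L_A$ consists of the tasks of $S_L$ of demand larger than $h_\ell$ that meet $A$ but are not inside it. These tasks have level at most $\ell$ and contain an end edge of $A$. Hence $|L_A|\le\Lambda$, and the invariants are preserved.

Let $A$ be a high part. If a job $j\in N(M,\ell)$ has a task inside $A$, then
$$\rho_j<y(A)\le y(I)\le D_q\le\varphi$$
by the strict form of (2). This proves (H1). A large job with a task inside $A$ has demand larger than $h_{\ell+1}$, which proves (H2).

It remains to check the reservations. Let $R_0$ be the reservation at the start of phase $(M,\ell)$. Consider an atom $A$ at the move where it becomes a final or high part. Every task added to $R_A$ during the phase either meets or shadows $A$. Rounding the demands adds at most $h_\ell$ in total. So Lemma 5(3) gives
$$R_A\le R_0+d(\{i\in Z'(M,\ell): i\text{ meets }A\})+3h_\ell. \tag{5}$$

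We claim that $R_0\le(g-3)h_\ell$ in every phase. This holds at the root. Let $A$ be a high part of a phase for which it holds. The tasks in (5) and those of $L_A\setminus L'_A$ are distinct tasks of $S'$. They have level at most $\ell$ and demand at most $h_{\ell+1}$, and they contain an end edge of $A$. By Lemma 2(a),
$$R'\le gh_\ell+4Kh_{\ell+1}+2ch_{\ell+1}+h_{\ell+1}\le(4K+2c+2)h_{\ell+1}\le(g-3)h_{\ell+1}.$$
This proves the claim. In particular, every reservation in the phase is at most $R_0+nh_\ell\le(g+n)h_\ell$.

For a final part $A=\{e\}$ we have $\lambda(e)=\ell$. By (5) and Lemma 1,
$$R_A+d(L_A)\le gh_\ell+d(S'_e)\le s_e+d(S_e)\le u_e+1/2 .$$
So all moves are legal.

Every task of $S_L$ eventually enters $L^+$. By Lemma 5(2), every task of $Z'(M,\ell)$ enters some $Q$. Finally, a job of $F(M,\ell)$ whose home is $(M,\ell)$ has no task inside a high part of that phase, and so it is output. □

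*Proof (of Theorem 1).* For each $r$ we compute a run of maximum profit, if one exists, and we return the best of the resulting solutions. The algorithm is deterministic, since randomness appears only in the analysis. By Lemmas 2 and 5–7 and by (3), the returned weight is at least
$$w(S')-20\varepsilon\,opt-\sum_{(M,\ell)}\Big(5\varepsilon\,w(Z(M,\ell))+h_\ell\,y^{M,\ell}(M)\Big)\ \ge\ (1-27\varepsilon)opt-\Phi .$$
Since $\Phi\le5\,opt/c\le\varepsilon\,opt$, this is at least $(1-28\varepsilon)opt$. Rescaling $\varepsilon$ completes the proof. □

*Proof (of Corollary 1).* For $a=1,\dots,\lceil C-1\rceil$, keep only those tasks of each job $j$ that start at distance between $(a-1)\tau_j$ and $a\tau_j$ from the left end of $W_j$. These tasks share a node, so the resulting instance is anchored. Every task belongs to one of the $\lceil C-1\rceil$ instances, so one of them has optimum at least $opt/\lceil C-1\rceil$. Apply Theorem 1 to each instance and return the best solution. □

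## 3 Lower Bounds for Window Ratio Above Two

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following consequence of Dinur's quasi-linear PCP theorem [9] and the linear-size reductions of Papadimitriou and Yannakakis [15].

**Lemma 8 ([9, 15]).** *There are constants $\Delta$ and $\gamma_0>0$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $s$ clauses to a graph $G$ with $\nu\le s(\log s)^{O(1)}$ vertices and maximum degree at most $\Delta$, and to an integer $a\le\nu$. If the formula is satisfiable then $\alpha(G)\ge a$, and otherwise $\alpha(G)\le a-\gamma_0\nu$.*

The next lemma encodes such a graph in an instance whose size is subexponential in $\nu$.

**Lemma 9.** *Fix $C>2$ and an integer $t\ge1$. Let $G$ be a graph with $\nu$ vertices and $\mu\ge1$ edges. In time $2^{O(\nu^{1/t})}$ one can construct an integer $n_0\le2t\mu$ and a unit-weight twUFP instance with window ratio $C$ and optimum $n_0+\alpha(G)$. The instance has $\log n=\Theta(\nu^{1/t})$ and $m\le2n$, and its demands and capacities are at most $2^{\mu+1}$.*

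*Proof.* Let $k=\lceil t\nu^{1/t}\rceil$. We first build a rooted tree whose nodes have *ranks*. The root has rank $k$. A node of rank $i$ at depth less than $t$ has one child of each rank $i-1,\dots,0$. Nodes at depth $t$ have no children, and there are $\binom kt\ge(k/t)^t\ge\nu$ of them. Identify the vertices of $G$ with distinct nodes at depth $t$. Number the edges of $G$ from $1$ to $\mu$, and let $\Pi_r$ be the tree path between the endpoints of edge $r$. It has at most $2t$ edges.

We next define the capacities. Fix an integer $\beta\ge\max\{5,8/(C-2)\}$, and let $\omega_i=\mu\beta^{i+1}$. A node of rank $i$ gets a *column* of $\omega_i$ consecutive edges, the $r$-th of which has capacity
$$2^{\min\{r,\mu\}+1}-2 .$$
The *block* of a node consists, from left to right, of the blocks of its children in order of decreasing rank, its column, and a *separator* edge of capacity 1. By induction, a block of rank $i$ has at most $\omega_i+1+2\omega_i/(\beta-1)\le2\omega_i$ edges. The path is the block of the root.

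There are three kinds of jobs, all of weight 1.

- For each $r$ and each edge $xx'$ of $\Pi_r$, where $x$ has rank $i$ and is a child of $x'$, there is a *link job of row $r$*. It has demand $2^r$ and processing time $\tau=\omega_i-r+1$. Its window extends from the $r$-th edge of the column of $x$ to the $\omega_i$-th edge of the column of $x'$. Let $n_0\le 2t\mu$ be the number of link jobs.
- For each vertex of $G$ there is a *vertex job* of demand $2^{\mu+1}-2$ and processing time 1. Its window is the last edge of the column of that vertex.
- One *padding job* has demand $2^{\mu+1}$, processing time $\lceil m/2\rceil$, and the whole path as its window. It can never be scheduled, and only ensures that $n\ge m/2$.

We have $\beta^k\le m\le2\mu\beta^{k+1}$ and $m/2\le n\le m(\nu+n_0+1)$. This gives the bounds on the size and the construction time.

Consider the window of a link job. It consists of $\tau$ edges in the column of $x$, a separator, the blocks of the lower-ranked siblings of $x$, and $\omega_i=\tau+r-1$ edges in the column of $x'$. Since $r\le\omega_i/\beta$ and $\tau>\omega_i/2$, its length is at most
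$$2\tau+r+\frac{2\omega_i}{\beta-1}\le2\tau+\frac{4\omega_i}\beta\le\Big(2+\frac8\beta\Big)\tau\le C\tau .$$
The other jobs have window ratio at most 2.

A link job cannot use a separator. The columns strictly between those of $x$ and $x'$ have at most $\omega_i/\beta<\tau$ edges. Moreover, the first $r-1$ edges of any column have capacity less than $2^r$. So the job has exactly two feasible placements, namely edges $r,\dots,\omega_i$ of the column of $x$ or of the column of $x'$. This has three consequences.

(a) A column cannot hold two link jobs of the same row $r$. Both would use its $r$-th edge, whose capacity is less than $2\cdot2^r$.

(b) A column without a scheduled vertex job can hold one link job of every row, since $\sum_{r'\le r}2^{r'}=2^{r+1}-2$.

(c) A column with a scheduled vertex job holds no link job. Its node has no children, so any link job placed there uses the last edge, which the vertex job saturates.

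Let $U$ be an independent set of $G$. Schedule the vertex jobs of $U$. Orient each path $\Pi_r$ toward an endpoint that is not in $U$, and place each of its link jobs in the column of the head of the corresponding edge. No column of $U$ receives a link job, and every column receives at most one per row. By (b) this is feasible, and it schedules $n_0+|U|$ jobs.

Conversely, take a feasible solution and let $U$ be the set of vertices whose jobs are scheduled. Suppose that both endpoints of edge $r$ lie in $U$. By (a) and (c), the link jobs of row $r$ can use only the columns of the interior nodes of $\Pi_r$, one job each. There is one such node fewer than there are jobs, so some job of row $r$ is not scheduled. Thus the solution has at most $n_0+|U|-e(U)$ jobs, where $e(U)$ is the number of edges of $G$ within $U$. Removing one endpoint of each such edge from $U$ shows that $|U|-e(U)\le\alpha(G)$. □

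*Proof (of Theorems 2 and 3).* Apply Lemma 9 to the graph of Lemma 8, which we may assume to have an edge. Then $\mu\le\Delta\nu/2$, and so $n_0+a\le(t\Delta+1)\nu$. The optimum is at least $n_0+a$ if the formula is satisfiable, and at most $n_0+a-\gamma_0\nu$ otherwise. The ratio of these two values is at least $1+\gamma_0/(t\Delta+1)$. Hence a $1+\gamma/t$ approximation, with $\gamma=\gamma_0/(\Delta+2)$, decides satisfiability.

A PTAS would therefore decide satisfiability in time $2^{O(\nu^{1/t})}$ for every fixed $t$. Every language in NP reduces to this problem with $\nu$ polynomial in the input length, so Theorem 2 follows.

For Theorem 3, note that the demands are at most $2^{O(\nu)}=2^{O((\log n)^t)}$. An algorithm as in the statement would decide satisfiability in time
$$2^{O(\nu^{1/t})}+2^{O(\nu^{1-\delta/t})}=2^{o(s)} .$$
By the sparsification lemma [14], this contradicts ETH. □

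*Remark 1.* Suppose that times are encoded in binary and the capacity profile is given by its breakpoints. Then the construction with $t=1$ has polynomial size. In that model, unit-weight twUFP is APX-hard for every window ratio $C>2$. Theorem 1 concerns explicitly given paths, and we do not claim it for the binary encoding.

## References

1. A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. A mazing 2+ε approximation for unsplittable flow on a path. In *SODA*, 2014.
2. A. Armbruster, F. Grandoni, E. Husić, A. Tinguely, and A. Wiese. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802, 2025.
3. N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, 2006.
4. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5), 2001.
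5. J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *SODA*, 2015.
6. P. Bonsma, J. Schulz, and A. Wiese. A constant factor approximation algorithm for unsplittable flow on paths. In *FOCS*, 2011.
7. G. Calinescu, A. Chakrabarti, H. Karloff, and Y. Rabani. Improved approximation algorithms for resource allocation. In *IPCO*, 2002.
8. V. T. Chakaravarthy, A. R. Choudhury, S. Gupta, S. Roy, and Y. Sabharwal. Improved algorithms for resource allocation under varying capacity. In *ESA*, 2014.
9. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
10. F. Grandoni, S. Ingala, and S. Uniyal. Improved approximation algorithms for unsplittable flow on a path with time windows. In *WAOA*, 2015.
11. F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.
12. F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *SODA*, 2017.
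13. F. Grandoni and T. Rothvoß. Pricing on paths: A PTAS for the highway problem. In *SODA*, 2011.
14. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.
15. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.
16. F. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling*, 2(5), 1999.
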